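# Online Manipulation of Instant Runoff Elections Is Computationally Universal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unweighted elections with a bounded number of candidates are generally regarded as easy to manipulate. We show that this fails for sequential elections, in the online model of Hemaspaandra, Hemaspaandra, and Rothe. Under instant runoff voting, with ties broken by a fixed order, the contest between the manipulators and the remaining voters can simulate any alternating counter machine. The number of candidates needed is only logarithmic in the size of the machine.

Two consequences hold for every sufficiently large *fixed* number of candidates, with manipulators and nonmanipulators simply taking turns. If the numbers of voters are written in binary, online manipulation is EXPTIME-complete, and so is unconditionally outside P. And it is undecidable whether the coalition wins in all large members of a linearly growing family of elections. If the voters are listed one by one, instances of size $n$ with $m$ candidates can be solved in time $n^{2^{O(m)}}$. We show that this problem is W[P]-hard with parameter $m$, and that under the Exponential Time Hypothesis the exponent must be $2^{\Omega(m)}$. All our lower bounds concern the worst case.

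## Keywords

Computational social choice, instant runoff, online manipulation, parameterized complexity, sequential voting, undecidability

## 1. INTRODUCTION

Bartholdi, Tovey, and Trick [2] proposed computational hardness as a defense against strategic voting. This defense has two familiar limits. It rests on unproven assumptions such as P ≠ NP. And for unweighted voters it disappears when the number of candidates is bounded [7]. For the standard rules, integer programming then gives fixed-parameter algorithms, even when the numbers of voters are written in binary.

Hemaspaandra, Hemaspaandra, and Rothe [13] introduced *online* manipulation. Votes are cast openly, one after another, and a coalition wants to reach its goal however the remaining voters behave. They showed that this problem can be PSPACE-complete, using a specially built rule that evaluates a formula encoded in a candidate's name. For the natural rules they examined, the unweighted problem is in P. One would like to know how much protection sequential voting can add to a rule that is really used, when the voters are equal and far outnumber the candidates.

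We answer this for instant runoff voting (IRV), the single-winner form of the single transferable vote. Throughout, voters are unweighted and ties are broken by a fixed order. Our main result, Theorem 1, turns any alternating counter machine into an online IRV election. The past votes hold the program and the initial counters, and the voting order serves as an input tape. From it we obtain the following.

- For a large enough fixed number of candidates, with numbers of voters in binary, online manipulation requires exponential time. No complexity assumption is needed.
- For the same number of candidates, the coalition's success in large electorates is undecidable.
- With voters listed explicitly, the problem is not fixed-parameter tractable in the number $m$ of candidates unless FPT = W[P]. Under the Exponential Time Hypothesis, the best possible exponent in the running time is $2^{\Theta(m)}$.

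The fixed number of candidates comes from a universal machine. It is large, and we have not computed it. We also show that the hardness needs both ingredients: it vanishes if the two sides alternate only a bounded number of times, and strict alternation adds nothing for rules determined by pairwise margins.

*Related Work.*

The closest work is [13], together with its sequels on online control and bribery [14, 15]. Their PSPACE-hardness results use rules built for the purpose. Recent PSPACE-completeness results for sequential plurality voting with restricted ballots [10] and for sequential primaries [6] concern different, game-theoretic models. Bartholdi and Orlin [1] proved that simultaneous manipulation of IRV is NP-complete when the number of candidates is unbounded.

Algorithms for few candidates have been based on integer programming [11, 8] and on Presburger arithmetic with few quantifiers [16]. Our results show that this approach cannot be extended to online manipulation in general.

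Our proof uses two earlier ideas. The first is that plurality scores on different subsets of the candidates can be chosen independently, which is due to Saari [19]. We need an exact version of small size, and we prove it with the flow representation of Fiorini [12]. The second comes from the undecidability proof for vector addition games by Niskanen, Potapov, and Reichert [18]. There one player simulates a counter machine, the other may demand a check, and needless checks and needless defenses are punished. Lemma 10 follows that outline, including its way of tracking states. In those games the designer chooses each player's moves. In an election both sides may cast any vote and the rule is fixed, and most of our work goes into overcoming this.

## 2. PRELIMINARIES

*Elections.*

A vote is a total order of a set $C$ of $m$ candidates, and a *profile* is a multiset of votes. Profiles can be added and multiplied by nonnegative integers. When $R\subseteq C$ is the set of remaining candidates, a vote *is on* its highest-ranked member of $R$. The *score* of $c$ in $R$ is the number of votes on $c$.

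IRV starts with $R=C$ and repeatedly deletes a candidate of least score until only the winner remains. Among tied candidates it deletes the first in a fixed order $\prec$ of the candidate names.

*Online Manipulation.*

We write $M$ for the coalition ("she") and $A$ for the future nonmanipulators, viewed as one adversary ("he"). A *schedule* is a word over $\{M,A\}$ that says which side casts each future vote.

An instance of online-IRV-UCM [13] consists of $C$, the list of past votes, a schedule beginning with $M$, the coalition's preference order $\sigma$, and a candidate $d$. Every voter sees all earlier votes. The question is whether $M$ has a strategy that guarantees a winner $c\geq_\sigma d$.

In the *succinct alternating* version, the past votes come with multiplicities in binary, and the schedule is $(MA)^r$ with $r\geq1$ in binary. Binary multiplicities are a standard input format for elections [11].

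*Complexity-Theoretic Background.*

We use the following facts about alternating Turing machines [4]. Alternating logarithmic space equals P, and alternating linear space equals $\mathrm{E}=\mathrm{DTIME}(2^{O(n)})$. A machine that accepts does so within a number of steps bounded by its number of configurations.

Adapting the notation of [9], let $\mathrm{A}[f\,\mathrm{poly},f\log]$ be the class of parameterized problems decided by an alternating machine in time $f(k)n^{O(1)}$ and space $f(k)\log n$ simultaneously. Here $k$ is the parameter and $f$ is computable.

Under the Exponential Time Hypothesis (ETH), $k$-Clique cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ [5]. Logarithms are to base 2.

## 3. OUR MODEL OF COMPUTATION

A *stream machine* $\mathcal S$ has finitely many states, including $q_0$ and $q_{\rm acc}$, and finitely many integer counters. A state other than these two may carry a *guard*, which is either "counter $i$ is at least 1" or "counter $i$ is at most 0."

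An *instruction* is a tuple $(q,\beta,op,q')$. Here $q$ and $q'$ are states, $\beta$ is a bit, and $op$ increments one counter, decrements one counter, or does nothing. Some instructions are *marked*. The only instructions leaving $q_{\rm acc}$ are two unmarked loops that do nothing, one for each bit. The size $|\mathcal S|$ is the total number of states, counters, and instructions.

An input is a pair $(x,y)$. The vector $x$ gives nonnegative initial counter values, and the *stream* $y=y_1y_2\cdots$ is an infinite bit string with $y_1=0$. The machine starts in $q_0$. In step $t$, with current state $q$:

1. $A$ chooses a bit $\beta$.
2. $M$ executes an instruction $(q,\beta,op,q')$ such that the guard of $q'$ holds after $op$. The instruction may be marked only if $y_t=1$. If no instruction is available, she loses.

We say that $\mathcal S$ *accepts $(x,y)$ within $T$ steps* if $M$ can force the state after step $T$ to be $q_{\rm acc}$.

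Streams are encoded in schedules as follows. For $t=1,\dots,2T+2$, let the $t$th *unit* be
$$AM\;AM\;AM\quad\text{if }y_t=0,\qquad\qquad AAMM\;AM\quad\text{if }y_t=1.$$
Concatenate the units and remove the very first letter. Call the result $w(y,T)$. It begins and ends with $M$. For the all-zero stream, $w(y,T)A=(MA)^{6T+6}$.

## 4. GENERAL RESULTS

THEOREM 1. *There is a constant $c_0$ with the following property. Given a stream machine $\mathcal S$ and a number $m\geq c_0\log|\mathcal S|$, one can compute in time $2^{O(m)}$ a set of $m$ candidates, two of them called $d$ and $\bar d$, and profiles $\Pi$, $\Pi'$, and $\Pi_i$ (one for each counter $i$). For every input $(x,y)$ and every $T\geq0$, the IRV election with past votes*
$$\Pi+T\,\Pi'+\sum_i x_i\Pi_i$$
*and schedule $w(y,T)A$ is always won by $d$ or $\bar d$, and the coalition can force $d$ to win if and only if $\mathcal S$ accepts $(x,y)$ within $T$ steps.*

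The appendix contains the proof. We always let $\sigma$ rank $d$ first and $\bar d$ last. Since nobody else can win, our lower bounds also hold for the destructive, pinpoint, and unique-winner variants of [13].

To apply the theorem we simulate Turing machines by counters, in the usual way [17]. A binary stack is stored as the number whose binary digits are a 1 followed by the stack's contents. With a scratch counter, a push, pop, or emptiness test takes a number of steps linear in that number. A zero test is a choice by $M$ between two states with opposite guards. Existential choices are made by $M$, and universal choices by $A$'s bits. The next lemma shows how to read a long input from the stream.

LEMMA 2. *Fix an alternating Turing machine $U$ with a read-only binary input and a binary work tape. For each $h\geq1$ one can construct a stream machine of size $O(h)$ with the following property. Let $\xi$ be an input of length $N\geq2$ on which $U$ uses at most $h\lceil\log N\rceil$ cells. From $\xi$ one can compute counter values $x_i=O(N)$ and a stream $y$ of period $O(N)$ such that (1) if $U$ accepts $\xi$ in time $t$, the machine accepts $(x,y)$ within $O(tN)$ steps, and (2) if $U$ rejects $\xi$, the machine does not accept $(x,y)$ within any number of steps. For fixed $h$, the values $x_i$ and the period of $y$ are computable in logarithmic space.*

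PROOF. Cut the work tape into $h$ blocks of $\lceil\log N\rceil$ cells. Store each block as two stacks, holding the part to the left of the head and the remainder. The state records the block that contains the head. Two more counters hold the distances of the input head from the two ends of the input. All counter values are $O(N)$, so each tape operation takes $O(N)$ steps.

One period of $y$ consists of the marker $011$, followed by a triple for each bit of $\xi$: the triple $010$ for a 0, and $001$ for a 1. Two consecutive 1s occur only in markers.

To read the $j$th input bit, the machine copies $j$ to a scratch counter. It lets $M$ idle as long as she likes and then requires two marked instructions in a row, which is possible exactly at a marker. It then counts the scratch counter down, one unit every three steps, until it reaches the $j$th triple. There $M$ guesses the bit and must execute a marked instruction at the position where the triple for her guess has its 1. Thus she can obtain the correct bit in $O(N)$ steps and can never obtain the wrong one. □

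## 5. RESULTS FOR BOUNDED NUMBERS OF CANDIDATES

THEOREM 3. *There is a constant $m_0$ such that the following hold for every fixed number $m\geq m_0$ of candidates.*

*(1) The succinct alternating version of online-IRV-UCM is EXPTIME-complete. For some $\varepsilon>0$, it cannot be solved in time $O(2^{\varepsilon n})$ on inputs of length $n$.*

*(2) There are three fixed profiles $\Pi,\Pi',\Pi''$ for which the following question is undecidable. Given $x\in\mathbb N$, can the coalition force $d$ to win for all sufficiently large $T$, when the past votes are $\Pi+T\Pi'+x\Pi''$ and the schedule is $(MA)^{6T+6}$? The same holds with "for some $T$."*

*(3) With voters listed explicitly, online-IRV-UCM is P-complete under logspace reductions.*

PROOF. Each part uses one fixed stream machine. Let $m_0$ be large enough for all three.

(1) A position is determined by how often each of the $m!$ orders has been cast by the future voters. Backward induction over these at most $(2r+1)^{m!}$ positions takes exponential time.

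For hardness, choose a language $L\in\mathrm E$ that is EXPTIME-hard and is not decidable in time $O(2^n)$. The marked union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem will do. Some alternating linear-space machine decides $L$. Store its tape, which initially holds the input $\xi$, in two stacks.

This gives a stream machine without marked instructions, whose initial counters have $O(|\xi|)$ bits. For a suitable constant $a$, it accepts within $T=2^{a|\xi|+a}$ steps if and only if $\xi\in L$. Apply Theorem 1 with the all-zero stream. The profiles are fixed, so the resulting succinct instance has length $O(|\xi|)$ and is computable in polynomial time. Both claims follow.

(2) Use the same simulation for a deterministic Turing machine that accepts an undecidable set. One counter initially holds a number $x$ encoding the input. The other initial values are constants, and we absorb their profiles into $\Pi$. If the machine accepts, the coalition wins for all large $T$. Otherwise it wins for no $T$.

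(3) The backward induction of part (1) now takes polynomial time. For hardness, apply Lemma 2, with constant $h$, to an alternating logspace machine for a P-complete language. Then apply Theorem 1 with a polynomially large $T$. The schedule and the copies of the fixed profiles can be written in logarithmic space. □

The polynomial bound in part (3) has a degree that depends on $m$. We next determine this dependence.

THEOREM 4. *Consider online-IRV-UCM with voters listed explicitly, instance size $n$, and $m$ candidates.*

*(1) It can be solved in time $n^{2^{O(m)}}$.*

*(2) With parameter $m$, it is complete for $\mathrm{A}[f\,\mathrm{poly},f\log]$ under fpt-reductions. In particular, it is W[P]-hard.*

*(3) Under ETH, there is a $\delta>0$ such that it cannot be solved in time $f(m)\,n^{2^{\delta m}}$ for any computable $f$.*

*(4) It is PSPACE-complete even if the schedule is strictly alternating and $m$ is at most the logarithm of the number of voters.*

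PROOF. (1) A position is determined by the scores of all $c\in R$ in all sets $R\subseteq C$. These are at most $m2^m$ numbers, each at most $n$. Each position has at most $m!$ successors, so backward induction gives the bound.

(2) For membership, an alternating machine plays the election while maintaining $m!$ vote counts, and then computes the winner.

For hardness, let $U$ decide a problem in time $f(k)N^{O(1)}$ and space $f(k)\log N$. Apply Lemma 2 with $h=O(f(k))$, and Theorem 1 with a sufficiently large $T=f(k)N^{O(1)}$. The number of candidates depends only on $k$, and the election is produced in fpt time.

The class contains the W[P]-complete problem of deciding whether a circuit has a satisfying input of weight $k$. Indeed, a machine can guess the $k$ true inputs and evaluate the circuit by an alternating walk from the output to an input.

(3) A nondeterministic machine decides $k$-Clique in space $O(k\log N)$ and time $N^{O(1)}$, where we may assume $2\leq k\leq N$. So the reduction in part (2) produces an election of size $N^{O(1)}$ with $m\leq a\log k$ candidates, for an absolute constant $a$. With $\delta=1/(2a)$, the supposed algorithm would decide $k$-Clique in time $f'(k)N^{O(\sqrt k)}$ for a computable $f'$. This contradicts ETH.

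(4) Membership is Theorem 3 of [13]. Given a quantified boolean formula $\varphi$ in prenex conjunctive normal form, use one counter per variable, initially 0. In quantifier order, the appropriate player decides whether each counter is incremented. Then $A$'s bits select a clause. To accept, $M$ must pass through a state whose guard asserts a literal of that clause.

This machine has size $O(|\varphi|)$. It accepts within $O(|\varphi|)$ steps if $\varphi$ is true, and never otherwise. Apply Theorem 1 with $m=O(\log|\varphi|)$, the all-zero stream, and a sufficiently large polynomial $T\geq2^m$. □

## 6. WHERE THE HARDNESS COMES FROM

The next two observations use standard methods. The first shows that unbounded alternation is necessary (compare [16]). A *block* of a schedule is a maximal run of equal letters.

PROPOSITION 5. *Online-IRV-UCM is fixed-parameter tractable in the number of candidates plus the number of blocks, even if multiplicities and block lengths are written in binary.*

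PROOF. A block of length $t$ chooses a vector in $\mathbb N^{m!}$ with sum $t$. That a given candidate wins is a disjunction, over elimination orders, of systems of linear inequalities. So the coalition's success is expressed by a Presburger formula whose free variables are the multiplicities and block lengths.

This formula depends only on the two parameters and the set of acceptable candidates. Quantifier elimination turns it into a boolean combination of linear inequalities and congruences, which can be evaluated in polynomial time. □

The second observation shows that the rule matters. It applies to Borda, Copeland, maximin, Schulze, and ranked pairs.

PROPOSITION 6. *If the winners under a rule depend only on the pairwise majority margins, then for every $r\geq1$ the coalition succeeds on the schedule $(MA)^r$ if and only if it succeeds on $MA$.*

PROOF. For a set $W$ of margin vectors, let $M(W)$ be the set of vectors from which some vote leads into $W$. Let $A(W)$ be the set from which every vote does. Both operators are monotone.

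A vote is canceled by its reversal, so $MA(W)\subseteq W\subseteq AM(W)$ for every $W$. The first inclusion gives $MAMA(W)\subseteq MA(W)$. The second gives $MAMA(W)=M(AM(A(W)))\supseteq MA(W)$. Hence $MA$ is idempotent. (This is the idempotence of openings in mathematical morphology [20].) □

## 7. CONCLUSIONS AND OPEN QUESTIONS

With a large enough fixed set of candidates, unweighted sequential IRV elections can carry out arbitrary computations. Bounding the number of candidates therefore does not make online manipulation easy in the way it does simultaneous manipulation.

Our instances depend on carefully chosen past votes, on margins of a single vote, and on the fixed tie-breaking order. They say nothing about typical elections. We leave open the least possible value of $m_0$, and whether Theorem 1 holds for Coombs's rule or for IRV with parallel-universe tie-breaking. We also leave open whether the rules of Proposition 6 admit fixed-parameter algorithms on arbitrary schedules.

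## APPENDIX. DEFERRED PROOFS

**Proof of Theorem 1.** The proof has three stages. First, the past votes can make the IRV count follow a prescribed decision tree. Second, such a tree can referee a game whose outcome depends only on how often each move was played. Third, such a game can simulate a stream machine. All games below are finite and have perfect information, so one of the players has a winning strategy.

*Programming the Count.*

A *table* assigns an integer $o_R(c)$ to each $c\in R\subseteq C$, with $\sum_{c\in R}o_R(c)=0$ for every $R$. A profile *realizes* the table if the score of $c$ in $R$ is always $o_R(c)$ plus a number that depends only on $R$. A sum of profiles realizes the sum of their tables.

LEMMA 7. *Every table with entries of absolute value at most $H$ is realized by a profile of at most $2^{O(m)}H$ votes. It can be computed in time polynomial in $2^m$ and $H$.*

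**Proof of Lemma 7.** We first allow negative multiplicities. For distinct $a,b\in Q\subseteq C$, let $\pi_{Q,a,b}$ be the vote
$$C\setminus Q\;>\;a\;>\;b\;>\;Q\setminus\{a,b\},$$
with each set listed in the order $\prec$. The difference $\pi_{Q,a,b}-\pi_{Q,b,a}$ moves one point from $b$ to $a$ in each set $R$ with $\{a,b\}\subseteq R\subseteq Q$. It has no effect in any other set. By inclusion–exclusion,
$$\sum_{\{a,b\}\subseteq Q\subseteq R}(-1)^{|R\setminus Q|}\,(\pi_{Q,a,b}-\pi_{Q,b,a})$$
moves one point from $b$ to $a$ in $R$ alone. Combining such moves gives a signed profile whose scores equal the table. Its multiplicities have total absolute value $W\leq2^{O(m)}H$.

To remove the signs, view a vote as a path from $\emptyset$ to $C$ in the lattice of subsets, adding the candidates from first to last. A signed profile then gives a signed flow. The score of $c$ in $R$ is the total flow on the arcs $D\to D\cup\{c\}$ with $D\cap R=\emptyset$. So the scores depend only on the flow.

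A uniformly random vote gives equal expected scores to all members of $R$. It uses the arc $D\to D\cup\{c\}$ with probability
$$\frac{|D|!\,(m-1-|D|)!}{m!}=\int_0^1t^{|D|}(1-t)^{m-1-|D|}\,dt .$$
Expanding the integrand shows that this becomes a positive integer when multiplied by $\Lambda=\mathrm{lcm}(1,\dots,m)=2^{O(m)}$. (Profiles with equal scores in every set are the min-wise independent families of [3].)

Add $W\Lambda$ times this uniform flow to the signed flow. The result is a nonnegative integer flow of value $W\Lambda$. Decomposing it into paths gives the profile. □ Lemma 7

From now on, $s(c)$ denotes the number of *future* votes on $c$, given the current set of remaining candidates.

A *count program* is a rooted tree whose nodes carry pairwise distinct sets of remaining candidates, with $C$ at the root. An inner node with set $R$ has a nonempty set of *exposed* candidates in $R\setminus\{d,\bar d\}$. Each exposed $c$ has an integer *handicap* $\eta(c)$ and corresponds to a child with set $R\setminus\{c\}$. The program deletes the exposed candidate with the least *adjusted score* $s(c)-\eta(c)$, breaking ties by $\prec$. Each leaf declares that $M$ wins or that $A$ wins.

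LEMMA 8. *Suppose that the handicaps of a count program and the number of future votes are affine functions of nonnegative integer parameters $T,x_1,x_2,\dots$, with integer coefficients of absolute value at most $H$. Then there are profiles $\Pi,\Pi',\Pi_i$ such that, with past votes $\Pi+T\Pi'+\sum_i x_i\Pi_i$ and any future votes, IRV elects $d$ if the program declares that $M$ wins, and elects $\bar d$ otherwise. They can be computed in time polynomial in $2^m$, $H$, and the number of parameters.*

**Proof of Lemma 8.** Let $L=(2H+1)(1+T+\sum_i x_i)$. This exceeds the number of future votes plus the absolute value of any handicap. Define a table as follows, with all unspecified entries 0.

- At an inner node, each exposed $c$ gets $-L-\eta(c)$, and $d$ gets the positive number that makes the sum zero.
- At a leaf where $M$ wins, $d$ gets $L$ and $\bar d$ gets $-L$. At the other leaves these are exchanged.
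- In a set of size at least two that contains exactly one of $d$ and $\bar d$, that candidate gets $L$ and one other member gets $-L$.

The table is well defined because the nodes have distinct sets, all containing both $d$ and $\bar d$.

Suppose the past votes realize it. At an inner node, $o_R(c)+s(c)$ is negative exactly for the exposed candidates, and for them it is the adjusted score minus $L$. So IRV follows the program. At the leaf it deletes the appropriate one of $d$ and $\bar d$, and the other is never deleted.

The table is an affine function of the parameters, and each coefficient is itself a table with entries $O(mH)$. Apply Lemma 7 to each coefficient. □ Lemma 8

We use two operations in count programs. To *delete* $a$, expose only $a$. To *test* $s(a)-s(b)\geq\theta$, expose $a$ and $b$ with $\eta(b)=0$, taking $\eta(a)=\theta$ if $b\prec a$ and $\eta(a)=\theta-1$ otherwise. **If the test holds, $b$ is deleted. If it fails, $a$ is deleted.**

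*Refereeing a Tally Game.*

A *subcube* of $\{0,1\}^\ell$ is either the empty set or a set obtained by fixing some coordinates. A *tally game* of width $\ell\geq1$ consists of the following.

- Each player has a nonempty set of *legal labels* in $\{0,1\}^\ell$.
- There is a schedule $w$ that begins and ends with $M$. It gives $M$ and $A$ exactly $n_M$ and $n_A$ turns.
- There is a disjunction $\Phi$ of at most $2^\ell$ *terms*. Each term is a conjunction of at most $2^\ell$ *atoms* of the form
$$\#_M(I)-\#_A(J)\geq\theta,$$
where $I$ and $J$ are subcubes and $\theta$ is an integer.

On each turn the player to move announces a legal label. At the end, $\#_\rho(I)$ is the number of moves of player $\rho$ that lie in $I$. Player $M$ wins if $\Phi$ holds.

LEMMA 9. *For every tally game there is a count program with $20\ell+33$ candidates in which $M$ can force a win on the schedule $wA$ if and only if she wins the tally game. The program is computable in time $2^{O(\ell)}$ and depends on $w$ and the thresholds only through its handicaps. Each handicap is $0$, $n_M$, $n_A$, or a threshold, plus a constant of absolute value at most 1.*

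**Proof of Lemma 9.** Testing an atom destroys the information needed to test another. We therefore let $M$'s last vote claim a term and let $A$'s extra vote select one of its atoms. Either player may instead ask for the other's votes to be inspected. We must also keep $A$ from casting his extra vote early, since that would let him postpone his real moves.

*Candidates.* Let $\lambda=2\ell+2$. Besides $d$ and $\bar d$, the candidates are:

- for each player $\rho\in\{M,A\}$, four candidates $X_\rho,Y_\rho,Z_\rho,K_\rho$;
- for each player $\rho$, a set $F_\rho$ of $2\ell$ *features*, one for each pair of a coordinate and a bit;
- candidates $N_0,N_1,S,p_1,p_2,p_3,p_4$;
- for $1\leq i\leq2\lambda$, four candidates $u_i^0,u_i^1,f_i^0,f_i^1$.

We name them so that $p_1\prec X_A\prec Z_A\prec Z_M$.

For a label $\tau$, let $F_\rho(\tau)$ consist of the $\ell$ features $(j,\tau_j)$. For a subcube $I$, let $F_\rho(I)=\bigcup_{\tau\in I}F_\rho(\tau)$. Then
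$$F_\rho(\tau)\subseteq F_\rho(I)\iff\tau\in I. \tag{$*$}$$
Call $E\subseteq F_\rho$ *deficient* if it contains $F_\rho(\tau)$ for no legal label $\tau$ of $\rho$.

*Messages.* To *read bit $i$*, expose $u_i^0$ and $u_i^1$ with handicap 0. If $u_i^\beta$ survives, the bit is $\beta$. Then delete $f_i^\beta$, and then $u_i^\beta$. The program never deletes $f_i^{1-\beta}$.

Bits $1,\dots,\lambda$ form the *claim*. Its first bit is the *challenge*. Its other $2\ell+1$ bits name a term of $\Phi$ or a deficient subset of $F_A$. Bits $\lambda+1,\dots,2\lambda$ form the *objection*, which names an atom of the claimed term or a deficient subset of $F_M$. There are enough strings because $2^\ell+2^{2\ell}\leq2^{2\ell+1}$. Surplus strings name the empty set, which is deficient.

*The program.*

1. Expose $p_1,X_A,Z_A,Z_M$ with handicaps $0,n_A,1,n_M$. If $Z_M$ is deleted, $A$ wins. If $X_A$ or $Z_A$ is deleted, $M$ wins. Otherwise continue.
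2. Delete $Z_M$ and read the claim. Test $s(X_M)-s(p_2)\geq n_M$. If this fails, $A$ wins.
3. Delete $Z_A$. With $\beta$ the challenge, test $s(N_\beta)-s(N_{1-\beta})\geq1$. If this fails, $M$ wins. Otherwise delete $N_\beta$, read the objection, and test $s(S)-s(p_3)\geq1$. If this fails, $M$ wins.
4. If the claim names a set $E$, inspect $A$ with $E$. Otherwise, if the objection names a set $E$, inspect $M$ with $E$. Otherwise the objection names an atom $\#_M(I)-\#_A(J)\geq\theta$. Delete $X_M$, $X_A$, and all of $F_M(I)\cup F_A(J)$, and test $s(K_M)-s(K_A)\geq\theta$. Player $M$ wins if and only if this *atom test* holds.

To *inspect $\rho$ with $E$*, delete $X_\rho$ and all of $E$, and test $s(K_\rho)-s(p_4)\geq1$. If this holds, $\rho$ loses. Otherwise $K_\rho$ has been deleted. Delete the rest of $F_\rho$ and test $s(Y_\rho)-s(p_4)\geq n_\rho$. Player $\rho$ wins if and only if this holds.

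*The nodes have distinct sets.* This is clear for a node and its descendants. Otherwise, let the paths to two nodes part by deleting $c$ and $c'$, respectively. If the first node is the child reached by deleting $c$, then it contains $c'$ and the second does not. The symmetric case is the same. In the remaining case both children are inner nodes, which happens only when some bit $i$ is read. Then exactly one of our two nodes contains $f_i^0$.

*Standard play.* The *standard vote* of $\rho$ for a legal label $\tau$ begins
$$X_\rho>F_\rho(\tau)>K_\rho>Y_\rho>\cdots,$$
except that $M$ puts $Z_M$ in front. In *standard play*, a player casts standard votes in all turns of $w$, with the following additions.

- To send a claim $\gamma$, player $M$ inserts $u_1^{\gamma_1}>\cdots>u_\lambda^{\gamma_\lambda}$ between $Z_M$ and $X_M$ in her last vote.
- To send an objection $\omega$ after challenge $\beta$, player $A$ casts as his extra vote
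$$Z_A>N_\beta>u_{\lambda+1}^{\omega_1}>\cdots>u_{2\lambda}^{\omega_\lambda}>S>\cdots.$$

We establish three facts.

**(a)** *A player who plays in the standard way does not lose in Steps 1–3, and that player's message is read correctly. If the count then reaches Step 4, all of $M$'s votes are on $X_M$, exactly $n_A$ of $A$'s votes are on $X_A$, and his remaining vote is on $S$.*

There are $n_M+n_A+1$ future votes, so the four adjusted scores in Step 1 have sum at most 0. That of $p_1$ is nonnegative. Hence Step 1 continues exactly when all four are 0.

Suppose $M$ plays in the standard way. The adjusted score of $Z_M$ is nonnegative, so it is not the unique minimum, and $Z_M$ is not deleted in Step 1. If the count continues, then $n_A$ of $A$'s votes begin with $X_A$ and one begins with $Z_A$. They do not move in Step 2. So the claim is read correctly and all of $M$'s votes arrive on $X_M$. In Step 3 only the vote that began with $Z_A$ moves, and the last test holds only if it is on $S$.

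Suppose $A$ plays in the standard way. If some vote of $M$ does not begin with $Z_M$, then $Z_M$ has the only negative adjusted score and $A$ wins. Otherwise Step 1 continues. Step 2 depends only on $M$'s votes, so $A$ knows the claim when he casts his extra vote. If the test in Step 2 holds, all of $M$'s votes are on $X_M$ and stay there during Step 3. Then the extra vote passes both tests of Step 3 and transmits the objection. This proves (a).

Next we interpret an arbitrary vote of $\rho$ as a label. Let $E$ be the set of members of $F_\rho$ that the vote ranks above $K_\rho$. If $E\supseteq F_\rho(\tau)$ for some legal $\tau$, interpret the vote as such a $\tau$. Otherwise interpret it as any legal label. Call the vote *improper* if $E$ is deficient and the vote ranks $K_\rho$ above $Y_\rho$.

Facts (b) and (c) assume that Step 4 begins in the situation described in (a). They concern the $n_\rho$ votes that are then on $X_\rho$.

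**(b)** *If these votes are standard, $\rho$ wins every inspection of $\rho$. If one of them is improper, with set $E$, then $\rho$ loses the inspection with $E$.*

No other votes move during the inspection. When a deficient set has been deleted, each standard vote is still on a feature, so the first test fails. All standard votes then move to $Y_\rho$, so the second test holds.

Now consider an improper vote after $X_\rho$ and its set $E$ have been deleted, and suppose that the first test fails. If the vote is on $K_\rho$, then $s(p_4)\geq1$, so some vote of $\rho$ is on $p_4$. Otherwise the vote is on a candidate that it ranks above $K_\rho$, and this candidate lies outside $F_\rho\cup\{Y_\rho\}$. In both cases some vote of $\rho$ is on a candidate other than $Y_\rho$ that is not deleted before the second test. So $s(Y_\rho)<n_\rho$ and that test fails. This proves (b).

**(c)** *In an atom test, let $I_M=I$ and $I_A=J$. A standard vote of $\rho$ for $\tau$ is on $K_\rho$ if $\tau\in I_\rho$, and on a feature otherwise. A vote of $\rho$ that is not improper and is interpreted as $\tau$ can be on $K_\rho$ only if $\tau\in I_\rho$.*

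The first statement follows from $(*)$. For the second, note that $Y_\rho$ is still present, so a vote on $K_\rho$ ranks $K_\rho$ above $Y_\rho$. As the vote is not improper, its set $E$ contains $F_\rho(\tau)$. All of $E$ has been deleted, so $(*)$ gives $\tau\in I_\rho$. This proves (c).

*Suppose $M$ wins the tally game.* She interprets $A$'s votes as labels and follows her winning strategy with standard votes. By (a), she cannot lose in Steps 1–3. At her last turn she has seen $A$'s first $n_A$ votes.

First assume that one of them does not begin with $X_A$. If the count passes Step 1, that vote is the only one beginning with $Z_A$. She chooses the challenge $\beta$ so that this vote ranks $N_{1-\beta}$ above $N_\beta$. Then $s(N_\beta)=0$ in Step 3, and she wins.

Now assume that they all begin with $X_A$. If the count reaches Step 4, then $A$'s final vote is the one on $S$, and it plays no further role. If one of his other votes is improper, she claims its set and wins by (b). Otherwise she claims a term that holds in the interpreted play. She wins an inspection of her own votes by (b). In an atom test, (c) gives
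$$s(K_M)-s(K_A)\geq\#_M(I)-\#_A(J)\geq\theta,$$
so she wins that too.

*Suppose $A$ wins the tally game.* He interprets $M$'s votes as labels and follows his winning strategy with standard votes. By (a), he cannot lose in Steps 1–3. If the claim names a set, he wins by (b). If it names a term and some vote of $M$ is improper, he objects with that vote's set and wins by (b). Otherwise he objects with an atom of the term that is false in the interpreted play. By (c),
$$s(K_M)-s(K_A)\leq\#_M(I)-\#_A(J)<\theta,$$
so he wins. □ Lemma 9

*Simulating the Machine.*

LEMMA 10. *For every stream machine $\mathcal S$ there are label sets and a formula $\Phi$ of width $O(\log|\mathcal S|)$, computable in polynomial time, such that $M$ wins the tally game on $w(y,T)$ if and only if $\mathcal S$ accepts $(x,y)$ within $T$ steps. They do not depend on $y$. They depend on $T$ and $x$ only through the thresholds, which are affine functions with integer coefficients bounded by an absolute constant.*

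**Proof of Lemma 10.** We split each machine step into three *edges* of a directed multigraph. For each state $q$ there are vertices $q$, $(q,1,\gamma)$, and $(q,2,\phi)$, where $\gamma,\phi\in\{0,1\}$. Vertex $q$ inherits the guard of state $q$. The other vertices have no guards. Each edge *reads* a bit. Writing $[\cdot]$ for the truth value of a statement, the edges are as follows.

- For all $\beta$ and $\gamma$, an edge $q\to(q,1,\gamma)$ reads $\beta$. Here $\gamma$ is a guess of the next bit.
- For all $\beta$ and $\gamma$, an edge $(q,1,\gamma)\to(q,2,[\beta=\gamma])$ reads $\beta$.
- For each instruction $(q,\beta,op,q')$, an edge $(q,2,\phi)\to q'$ reads $\beta$ and performs $op$. It exists for both values of $\phi$ if the instruction is unmarked, and only for $\phi=1$ if it is marked.

So a marked instruction requires a correct guess. The graph has size $O(|\mathcal S|)$, and every cycle has length divisible by 3. Call an edge *working* if its tail belongs to a state other than $q_{\rm acc}$.

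*Moves.* Player $M$ plays an edge or *passes*. Player $A$ sends a bit, *copies* an edge, or *waits*. Copies and waits are called *audit moves*. The copies are needed because an atom cannot subtract one count of $M$'s moves from another. We treat the letter removed from the start of $w(y,T)$ as a turn in which $A$ sent the bit 0.

Let $\mu(E)$ be the number of $M$'s moves that are edges in a set $E$, and let $\kappa(E)$ be the number of $A$'s copies of edges in $E$. Write $\mu$ and $\kappa$ for the totals. Let $B_\beta$ be the number of bits $\beta$ sent, including the initial 0, and let $B=B_0+B_1$. Let $z$ be the number of audit moves.

Player $M$ wins if at least one of the following holds at the end.

**(W1)** $z=0$, she never passed, and she played at most $3T$ working edges.

**(W2)** $z\geq1$ and $\mu<B$.

**(W3)** $z\geq1$, $\mu\leq B$, and either $\kappa>\mu$ or $\mu(\{e\})>\kappa(\{e\})$ for some edge $e$.

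**(W4)** $z\geq1$, $\mu(\text{edges reading }\beta)\leq B_\beta$ for both $\beta$, and there is a vertex $v$ such that
$$[v'=q_0]+\mu(\text{edges into }v')-\kappa(\text{edges out of }v')\geq[v'=v]\quad\text{for all vertices }v'.$$
If $v$ has the guard "counter $i$ is at least 1," we also require
$$x_i+\mu(\text{increments of }i)-\kappa(\text{decrements of }i)\geq1.$$
If $v$ has the guard "counter $i$ is at most 0," we also require
$$\mu(\text{decrements of }i)-\kappa(\text{increments of }i)\geq x_i.$$

*This is a tally game.* The label of an edge, or of a copy of it, has fields for the edge's name, tail, head, and operation. Other moves have a blank value in these fields. Each label also has four one-bit fields. For $M$ they say whether the move is an edge, an edge reading 0, an edge reading 1, and a working edge. For $A$ they say whether it is a bit, the bit 0, the bit 1, and a copy.

Every inequality above then has one of two forms. The first is $\#_M(I)-\#_A(J)\geq\theta$, where each of $I$ and $J$ is empty or is given by the value of one field. This is an atom. The second is $\#_A(J)-\#_M(I)\geq\theta$, where each of $I$ and $J$ is empty or is given by a one-bit field. In that case the complements $\bar I$ and $\bar J$ are subcubes. Since $n_M-n_A=1$, the inequality is equivalent to the atom $\#_M(\bar I)-\#_A(\bar J)\geq\theta+1$.

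There are $O(|\mathcal S|)$ terms with $O(|\mathcal S|)$ atoms each, so width $O(\log|\mathcal S|)$ suffices. The thresholds are as claimed.

*Suppose $\mathcal S$ accepts within $T$ steps.* As long as $A$ sends only bits, $M$ walks through the graph from $q_0$, reading his bits in order and following her strategy for $\mathcal S$. If $y_t=1$, she sees the first two bits of unit $t$ before she guesses. So she guesses correctly, and marked instructions are available to her. If $y_t=0$, she needs only unmarked ones. After $A$'s first audit move, she always passes.

If $z=0$, she reaches $q_{\rm acc}$ within $3T$ edges, so (W1) holds. Let $z\geq1$. We have $\mu\leq B$, and (W2) holds unless $\mu=B$. If $\kappa(\{e\})\neq\mu(\{e\})$ for some edge $e$, then (W3) holds. Otherwise (W4) holds, with $v$ the end of her walk.

*Suppose $\mathcal S$ does not accept within $T$ steps.* Fix a strategy of $A$ in the machine that prevents acceptance. Call the pieces $AM$ and $AAMM$ of the units *rounds*. A round is *correct* if $M$'s moves in it are edges that, in some order, continue the walk from $q_0$ made so far, read the bits sent in that round, and end at a vertex whose guard holds.

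While all rounds are correct, $A$ plays unit $t\leq T+1$ as follows. His first bit is 0. If $y_t=0$, his second bit is the opposite of $M$'s guess. If $y_t=1$, it is 0. His third bit is the one prescribed by his strategy, or 0 if $t=T+1$. Correct play is then a legal run of $\mathcal S$ against that strategy, because no marked instruction can be used when $y_t=0$.

If all rounds of the first $T+1$ units are correct, then $M$ has played $3T+3$ working edges. If instead the first incorrect round among them contains a pass, then she has passed. In both cases $A$ sends only bits until the end. Then (W1) fails, and so do (W2)–(W4), since $z=0$.

In the remaining case, the first incorrect round lies in the first $T+1$ units and contains only edges. At its end, $\mu=B\leq3T+3$, and $A$ has at least $3T+3$ turns left. He uses them to copy exactly the edges played so far, with multiplicity, and then waits. So $z\geq1$ and $\mu\geq B$ at the end, and (W1) and (W2) fail.

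If $M$ plays another edge, then $\mu>B$, and (W3) and (W4) fail as well. If she does not, then $\kappa$ and $\mu$ agree on every edge, so (W3) fails. It remains to exclude (W4) in this case.

Suppose that (W4) holds with vertex $v$. Since $\mu=B$, the inequalities for the two bits are equalities. So the edges of the incorrect round read the bits sent in it. The left sides of the inequalities for the vertices sum to 1, so these are equalities too. Hence the one or two edges of the round decompose into a walk from the previous end vertex to $v$, together with cycles. There are no cycles of length 1 or 2, so they form a walk. Finally, the guard of $v$ holds. The round was therefore correct, a contradiction. □ Lemma 10

To finish, apply Lemma 10 to $\mathcal S$ and Lemma 9 to the resulting tally game. This gives a count program with at most $c_0\log|\mathcal S|$ candidates, for an absolute constant $c_0\geq1$. Add dummy candidates to reach exactly $m$, and let the program delete them first. This does not change which player can force a win.

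We have $n_M=6T+6$ and $n_A=6T+5$, and there are $12T+12$ future votes. So this number and all handicaps are affine in $T$ and $x$, with coefficients bounded by an absolute constant. Lemma 8 now gives the required profiles, in time $2^{O(m)}$. □ Theorem 1
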